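\documentclass[10pt, conference, letterpaper, onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Rerg}{\mathcal{R}^{\mathrm{erg}}}

\begin{document}

\title{The Exact Second-Order Capacity Region of Wireless Networks with Observed Markov Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The second-order capacity region of a wireless network consists of the means and temporal variances of deliveries that a scheduler can provide. For ON-OFF channels, Guo, Nakhleh, Hou, Kompella and Kam gave inner and outer bounds that agree when no proper subset of clients is served at its maximum rate. We determine the region at every mean vector, boundary included, both for ergodic policies and for arbitrary causal policies. The result holds for any finite irreducible Markov channel that the scheduler observes, with any finite set of rate vectors in each state. The ergodic region is given by explicit quadratic constraints. The unrestricted region is the feasible set of a Brownian tracking problem. We solve this problem in closed form on the relative interior of every facet of the throughput region, where the answer is governed by the square, $0.7054\ldots$, of Shepp's optimal stopping constant. On lower-dimensional faces we have no closed form, and give finite convex programs that approximate the region with an explicit error. On the boundary, the known outer bound can underestimate the least total variance by an arbitrarily large factor, and ergodic policies can be strictly suboptimal.
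\end{abstract}

\section{Introduction}

Applications such as remote sensing and live video depend on how regularly packets arrive, as well as on how many arrive. Guo, Nakhleh, Hou, Kompella and Kam \cite{guo22,guo24} captured both aspects by describing each delivery process through its mean and its temporal variance. For an access point (AP) with Markov ON-OFF channels, they bounded the set of achievable means and variances, the \emph{second-order capacity region}, from inside and from outside. Their bounds agree when every proper subset of clients receives strictly less than the largest throughput its channels allow. They leave open the boundary, where some subset is saturated. Strict priority rules operate on this boundary, and every weighted sum of throughputs attains its maximum there. Which variances are achievable at such points?

The question cannot be answered by taking limits from the interior. At an interior point, the AP can move service between clients in both directions, so it can share the fluctuation of the channels among them as it likes. A saturated subset can give service away, but can never get it back. An ergodic policy therefore never takes service from it. A general policy can take about $\sqrt{T}$ packets from it in $T$ slots. This leaves the means unchanged but alters the variances, and choosing when to make these irreversible transfers is a stochastic control problem.

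We show that this control problem describes the region exactly. Our main result, Theorem~\ref{thm:exact}, is a necessary and sufficient condition at every mean vector, for ergodic policies and for arbitrary causal policies. It requires only a finite irreducible Markov channel that the AP observes and finitely many rate vectors per channel state. It thus also covers multi-rate links, multiple channels and interference constraints.

We then evaluate the condition. For example, suppose that the channels are ON-OFF and that exactly one proper nonempty subset $S$ is saturated. Let $v_S^2$, $\bar v_S^2$ and $v_{\cN}^2$ be the temporal variances of the service available to $S$, of the service left over for the other clients, and of the total service. Then variances $\sigma_i^2$ are achievable if and only if both radicands below are nonnegative and
\begin{equation}\label{eq:facet}
\sqrt{\Big(\sum_{i\in S}\sigma_i\Big)^2-\kappa v_S^2}
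+\sqrt{\Big(\sum_{i\notin S}\sigma_i\Big)^2-\kappa \bar v_S^2}
\;\ge\;\sqrt{1-\kappa}\;v_{\cN},\qquad \kappa=0.7054\ldots
\end{equation}
Replacing $\kappa$ by $0$ gives the outer bound of \cite{guo22,guo24}. Replacing it by $1$ gives the exact region of ergodic policies. When several subsets are saturated, the ergodic region still has a closed form. For the unrestricted region we then give finite convex programs with an explicit error bound.

The boundary also limits what can be done near it. If a variance target is infeasible at a boundary point, then moving the means inward by a small distance $\epsilon$, as is done in \cite{guo22} to solve the optimization problem, forces a settling time of order at least $\epsilon^{-2}$ under every policy.

Section~\ref{sec:model} gives the model and the known bounds, and Section~\ref{sec:brownian} introduces the Brownian tracking problem. Section~\ref{sec:outer} proves the outer bound, and Section~\ref{sec:inner} constructs policies that meet it. Section~\ref{sec:eval} evaluates the region. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes.

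\section{System Model for the Second-Order Capacity Region}\label{sec:model}

An AP serves the clients $\cN=\{1,\dots,N\}$ in slots $t=1,2,\dots$. The channel state $\omega(t)$, $t\ge0$, is an irreducible Markov chain on a finite set, with transition matrix $P$ and stationary distribution $\pi$. In slot $t$, the AP observes $\omega(t)$ and picks a delivery vector $Z(t)$ from a finite nonempty set $A(\omega(t))\subset\R^N$. A \emph{policy} may use the whole past and private randomness. We write $H^t$ for the history at the end of slot $t$, including the random draws made so far.

The \emph{ON-OFF model} of \cite{guo22} is the following special case. The state determines the indicator $X_i(t)$ that client $i$ is ON. The set $A(\omega)$ consists of the unit vectors of the ON clients, or of the zero vector if all clients are OFF. We put $X_S(t):=\max_{i\in S}X_i(t)$, with $X_\emptyset:=0$. Its stationary mean is $m_S$ and its temporal variance is $v_S^2:=\lim_T T^{-1}E[(\sum_{t\le T}X_S(t)-Tm_S)^2]$.

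Throughout, $x[S]:=\sum_{i\in S}x_i$, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the $L^2$ norm. We write $\sigma^2=(\sigma_1^2,\dots,\sigma_N^2)$ with $\sigma_i\ge0$. The letter $C$ denotes constants that do not depend on times or on lengths of time intervals.

Given a target mean $\mu\in\R^N$, let $Y(T):=\sum_{t=1}^T(Z(t)-\mu)$. In \cite{guo22}, the temporal variance of client $i$ is the second moment of the limit in distribution of $Y_i(T)/\sqrt T$. In \cite{guo24}, it is $\lim_T E[Y_i(T)^2]/T$. Both measure deviations from $T\mu_i$. If either is at most $\sigma_i^2$, then
\begin{equation}\label{eq:weak}
\limsup_{T\to\infty}E\big[\min\{Y_i(T)^2/T,\;r\}\big]\le\sigma_i^2\qquad\text{for all }r>0.
\end{equation}
Our outer bound uses only (\ref{eq:weak}), and our policies meet both definitions. The choice between them is therefore immaterial.

\begin{definition}[Second-order capacity regions]
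The region $\cR$ is the set of $(\mu,\sigma^2)$ for which some policy gives $Y(T)/T\to0$ almost surely and gives each client $i$ a temporal variance of at most $\sigma_i^2$. The region $\Rerg$ is defined in the same way, with the channel started from $\pi$ and the sequence $(\omega(t),Z(t))_{t\ge1}$ required to be stationary and ergodic.
\end{definition}

The definition in \cite{guo22} refers to the existence of a scheduling policy, while the text before it assumes ergodicity. We treat both classes, since they turn out to differ.

For the ON-OFF model, the outer bound of \cite{guo22,guo24} is
\begin{align}
&\mu[S]\le m_S\ \text{ for all }S\subseteq\cN,\qquad \mu[\cN]=m_{\cN},\label{eq:oldmean}\\
&\sigma[\cN]\ge v_{\cN}.\label{eq:oldvar}
\end{align}
Note that (\ref{eq:oldmean}) implies $\mu\ge0$. Call $S$ \emph{tight} if $\mu[S]=m_S$, and \emph{proper} if $\emptyset\ne S\ne\cN$. The inner bound of \cite{guo22,guo24} requires in addition that no proper set be tight and that all $\sigma_i>0$.

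We use the following standard facts on finite irreducible chains, which come from the Poisson equation \cite[Ch.~17]{meyn}. If $h$ is a vector-valued function of the state with mean zero under $\pi$, then
\begin{equation}\label{eq:markov}
\Big|E\Big[\sum_{t=s+1}^{s+\ell}h(\omega(t))\,\Big|\,H^s\Big]\Big|\le C\max|h|,\qquad
E\Big[\Big|\sum_{t=s+1}^{s+\ell}h(\omega(t))\Big|^2\,\Big|\,H^s\Big]\le C\ell\max|h|^2.
\end{equation}
Moreover, the sum divided by $\sqrt\ell$ converges in distribution, together with its second moments, to a centered Gaussian law that does not depend on the starting state.

\section{A Brownian Model of Second-Order Scheduling}\label{sec:brownian}

\subsection{The Cone of Feasible Transfers}

A \emph{rule} $p$ assigns to each state $\omega$ a distribution $p(\cdot|\omega)$ on $A(\omega)$. Let $g_p(\omega):=\sum_z p(z|\omega)z$, and call $\sum_\omega\pi(\omega)g_p(\omega)$ the mean of $p$. The means of all rules form a polytope $\Lambda$, the throughput region.

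Fix $\mu\in\Lambda$ and any rule $p_0$ with mean $\mu$, and put $g:=g_{p_0}$. Define
\[
K:=\{\lambda(\mu'-\mu):\lambda\ge0,\ \mu'\in\Lambda\},\qquad W(T):=\sum_{t=1}^T\big(g(\omega(t))-\mu\big),
\]
and let $\Sigma$ be the limiting covariance matrix of $W(T)/\sqrt T$. For a closed convex cone $Q$, let $Q_0:=Q\cap(-Q)$ and $Q_1:=Q-Q$. These are subspaces with $Q_0\subseteq Q\subseteq Q_1$. The cone $K$ contains the transfers of service that the AP can make, and $K_0$ contains those that it can also undo.

Since $\Lambda$ is a polytope, $K$ is polyhedral and there is $\delta>0$ with
\begin{equation}\label{eq:delta}
\mu+u\in\Lambda\qquad\text{for all }u\in K\text{ with }|u|\le\delta.
\end{equation}
Changing $p_0$ in the single state $\omega$ to the choice $z$ gives a rule with mean $\mu+\pi(\omega)(z-g(\omega))$. Hence
\begin{equation}\label{eq:inK}
z-g(\omega)\in K\qquad\text{for all }\omega\text{ and all }z\in A(\omega).
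\end{equation}
Thus, under every policy, $Y$ is the uncontrolled process $W$ plus a process with increments in $K$. We also note that
\begin{equation}\label{eq:face}
\text{a bounded $K$-valued random vector with mean in $K_0$ lies in $K_0$ almost surely,}
\end{equation}
because each linear inequality defining $K$ then holds with equality in expectation.

\subsection{The Tracking Problem}

Let $B$ be a Brownian motion in $\R^N$ with zero drift and covariance $\Sigma$ per unit time. We realize it as the coordinate process on path space, with natural filtration $(\mathcal F_t)$.

\begin{definition}[Followers]
Let $Q$ be a closed convex cone. A \emph{$Q$-follower} is a family of random vectors $V(t)\in L^2(\mathcal F_t;\R^N)$, $t\ge0$, such that $V(0)=0$ and $V(t)-V(s)\in Q$ almost surely whenever $s<t$. It \emph{attains} $\sigma^2$ if
\begin{equation}\label{eq:attain}
E\big[(B_i(t)+V_i(t))^2\big]\le\sigma_i^2\,t\qquad\text{for all }i\text{ and all }t\ge0.
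\end{equation}
The set of vectors $\sigma^2$ attained by $Q$-followers is denoted by $\cG(Q)$.
\end{definition}

For $a>0$, the scaling $(\theta_aB)(t):=B(at)/\sqrt a$ preserves the law of $B$. It acts on followers by
\[
(\Gamma_aV)(t):=a^{-1/2}\,V(at)\circ\theta_{1/a}.
\]
We have $\Gamma_aB=B$ and $\Gamma_a\Gamma_{a'}=\Gamma_{aa'}$. A follower is \emph{self-similar} if it is fixed by every $\Gamma_a$, that is, if $V(at)=\sqrt a\,V(t)\circ\theta_a$. In that case the law of $(B(t)+V(t))/\sqrt t$ does not depend on $t$. A self-similar follower is also continuous in $L^2$, because $a\mapsto F\circ\theta_a$ is $L^2$-continuous for bounded continuous $F$, and hence by density for all $F\in L^2$.

\begin{lemma}\label{lem:follower}
The set $\cG(Q)$ is closed, convex and upward closed. Each of its points is attained by a self-similar follower for which
\[
V^*:=\sup_{s\in\mathbb Q\cap[0,1]}|V(s)|\in L^2.
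\]
If $Q$ is a subspace, one can take $V=MB$ for a matrix $M$ with range in $Q$.
\end{lemma}

\begin{proof}
Upward closure is clear, and convexity follows by averaging followers. Give each $L^2(\mathcal F_t;\R^N)$ its weak topology. By Tychonoff's theorem,
\begin{equation}\label{eq:compact}
\mathcal X(\sigma):=\prod_{t\ge0}\big\{F\in L^2(\mathcal F_t;\R^N):\ \|B_i(t)+F_i\|\le\sigma_i\sqrt t\ \text{ for all }i\big\}
\end{equation}
is compact. Each constraint $V(t)-V(s)\in Q$ is convex and norm closed, hence weakly closed. So the followers attaining $\sigma^2$ form a compact convex set $\mathcal V(\sigma)$. If $\sigma^2$ is in the closure of $\cG(Q)$, the nested compact sets $\mathcal V(\sigma+\epsilon\mathbf 1)$, $\epsilon>0$, are nonempty. So is their intersection $\mathcal V(\sigma)$. Hence $\cG(Q)$ is closed.

The Markov--Kakutani theorem \cite[Sec.~V.10]{dunford} states that commuting continuous affine maps of a nonempty compact convex subset of a Hausdorff locally convex space into itself have a common fixed point. Applied to the maps $\Gamma_a$ on $\mathcal V(\sigma)$, it gives a self-similar $V$ attaining $\sigma^2$.

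Let $\Pi$ be the orthogonal projection of $\R^N$ onto $Q_0^\perp$, and let $D:=B+V$. Project each coordinate of $D(1)$, in $L^2$, onto the linear span of the coordinates of $\Pi D(1)$. The result is $M'\Pi D(1)$ for some matrix $M'$. This operation increases no second moment, and by linearity $\Pi M'\Pi D(1)=\Pi D(1)$. Put $V':=M'\Pi D-B$. Then $V'$ is self-similar, satisfies (\ref{eq:attain}), and has $\Pi V'=\Pi V$. Since $Q+Q_0=Q$, it is a $Q$-follower.

The closed cone $\Pi Q=Q\cap Q_0^\perp$ contains no line, so $|x|\le C|x+y|$ for all $x,y\in\Pi Q$. Hence $|\Pi V(s)|\le C|\Pi V(1)|$ almost surely for each $s\le1$. As $\sup_{s\le1}|B(s)|\in L^2$, the follower $V'$ has the required maximal bound. If $Q$ is a subspace, then $\Pi V'=\Pi V=0$, and so $V'=(I-\Pi)(M'\Pi-I)B$.
\end{proof}

\section{An Outer Bound at Every Mean Vector}\label{sec:outer}

In this section, we show that no policy does better than the best follower.

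\begin{theorem}\label{thm:outer}
If $(\mu,\sigma^2)\in\cR$, then $\mu\in\Lambda$ and $\sigma^2\in\cG(K)$. If $(\mu,\sigma^2)\in\Rerg$, then $\mu\in\Lambda$ and $\sigma^2\in\cG(K_0)$.
\end{theorem}

We first prove a lemma about sequences of policies, which will also give a bound on settling times.

\begin{lemma}\label{lem:limit}
Let $\mu\in\Lambda$, let $Q$ be a closed convex cone, and let $a_n\to\infty$. For each $n$, take a policy under which $Z(t)-g(\omega(t))\in Q$ almost surely for all $t$, and let $Y^n(t):=Y(\lfloor a_nt\rfloor)/\sqrt{a_n}$ under that policy. If
\[
\limsup_{n\to\infty}E\big[\min\{Y_i^n(t)^2,r\}\big]\le\sigma_i^2t\qquad\text{for all }i\text{ and all }t,r>0,
\]
then $\sigma^2\in\cG(Q)$.
\end{lemma}

\begin{proof}
Define $W^n$ from $W$ in the same way, and fix times $0=s_0<s_1<\dots<s_J$. The hypothesis and (\ref{eq:markov}) show that the vectors $(W^n(s_j),Y^n(s_j))_{j\le J}$ are tight. Let $(\hat W_j,\hat Y_j)_{j\le J}$ be a subsequential limit in distribution. Letting $r\to\infty$ gives $E[\hat Y_{j,i}^2]\le\sigma_i^2s_j$. Since $Q$ is closed, $\hat U_j:=\hat Y_j-\hat W_j$ has increments in $Q$.

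Given the history at time $\lfloor a_ns_j\rfloor$, the law of $W^n(s_{j+1})-W^n(s_j)$ depends only on the current channel state. For each of the finitely many states, it tends to the centered Gaussian law with covariance $(s_{j+1}-s_j)\Sigma$. So $\hat W_{j+1}-\hat W_j$ has this law and is independent of $(\hat W_l,\hat Y_l)_{l\le j}$. It follows that $(\hat W_j)_j$ has the law of $(B(s_j))_j$, and that the increments of $\hat W$ after index $j$ are jointly independent of $(\hat W_l,\hat Y_l)_{l\le j}$. Therefore
\[
E[\hat U_j\,|\,\hat W_1,\dots,\hat W_J]=\psi_j(\hat W_1,\dots,\hat W_j)
\]
for some function $\psi_j$. Set $V(s_j):=\psi_j(B(s_1),\dots,B(s_j))$, and set $V(t):=-B(t)$ at all other times. By Jensen's inequality, $V$ belongs to the set $\mathcal X(\sigma)$ in (\ref{eq:compact}). Conditional expectation preserves membership in $Q$, so $V(s_j)-V(s_l)\in Q$ for $l<j$.

Thus any finitely many of the closed constraints $V(t)-V(s)\in Q$ can be met in the compact set $\mathcal X(\sigma)$. Hence all of them can be met at once.
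\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:outer}]
The average of $Z(1),\dots,Z(T)$ lies in $\sum_\omega\hat\pi_T(\omega)\operatorname{conv}A(\omega)$, where $\hat\pi_T$ is the empirical distribution of the states. Since $\hat\pi_T\to\pi$, we get $\mu\in\Lambda$. By (\ref{eq:weak}) and (\ref{eq:inK}), Lemma~\ref{lem:limit} applies with $Q=K$ and $a_n=n$. Under a stationary policy, $Z(t)-g(\omega(t))$ has mean $\mu-\mu=0$, so it lies in $K_0$ by (\ref{eq:face}). The lemma then applies with $Q=K_0$.
\end{proof}

The conclusion $\sigma^2\in\cG(K_0)$ also holds when $(\omega(t),Z(t))$ is a function of an irreducible positive-recurrent countable Markov chain started anywhere, since every state of such a chain has positive stationary probability.

\begin{corollary}[Settling time]\label{cor:settle}
Let $\mu\in\Lambda$ and $\sigma^2\notin\cG(K)$. There is $c>0$ with the following property. If $0<|\mu'-\mu|\le c$, $T\ge1$, and some policy satisfies
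\[
E\Big[\Big(\sum_{s=1}^tZ_i(s)-t\mu_i'\Big)^2\Big]\le\sigma_i^2t\qquad\text{for all }i\text{ and all }t\ge T,
\]
then $T\ge c\,|\mu'-\mu|^{-2}$.
\end{corollary}

\begin{proof}
Otherwise there are policies with distances $\epsilon_n\to0$ and times $T_n\ge1$ such that $T_n\epsilon_n^2\to0$. Let $a_n:=\sqrt{T_n}/\epsilon_n$, so that $a_n/T_n\to\infty$ and $a_n\epsilon_n^2\to0$. For fixed $t>0$ and large $n$, we have $\|Y_i^n(t)\|\le\sigma_i\sqrt t+t\epsilon_n\sqrt{a_n}$. Lemma~\ref{lem:limit} gives $\sigma^2\in\cG(K)$, a contradiction.
\end{proof}

\section{Scheduling Policies with a Matching Inner Bound}\label{sec:inner}

In this section, we show that every point allowed by Theorem~\ref{thm:outer} is achieved. This gives our main result.

\begin{theorem}\label{thm:exact}
For every network of Section~\ref{sec:model}, the following hold.
\begin{enumerate}
\item $(\mu,\sigma^2)\in\cR$ if and only if $\mu\in\Lambda$ and $\sigma^2\in\cG(K)$.
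\item $(\mu,\sigma^2)\in\Rerg$ if and only if $\mu\in\Lambda$ and $\sigma^2\in\cG(K_0)$. The last condition holds exactly when some matrix $M$ with range in $K_0$ satisfies
\begin{equation}\label{eq:M}
\big[(I+M)\Sigma(I+M)^\top\big]_{ii}\le\sigma_i^2\qquad\text{for all }i.
\end{equation}
\end{enumerate}
\end{theorem}

The theorem involves no strict inequalities and no closures. It implies that $\cG(K)$ and $\cG(K_0)$ do not depend on the choice of $p_0$. In the relative interior of $\Lambda$ we have $K=K_0$, so the two regions can differ only on the boundary.

Necessity is Theorem~\ref{thm:outer}, and the equivalence with (\ref{eq:M}) follows from Lemma~\ref{lem:follower}. For sufficiency, we construct policies under which $Y(T)/\sqrt T$ converges in distribution, together with its second moments, to $B(1)+V(1)$. The means then take care of themselves: $E|Y(T)|^2=O(T)$ and the Borel--Cantelli lemma give $Y(n^2)/n^2\to0$ almost surely, and bounded increments extend this to $Y(T)/T\to0$.

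\subsection{The Follower-Tracking Policy}

The AP will build a Brownian motion from its channel observations, evaluate a follower on it, and carry out the transfers that the follower prescribes. Let $t_k:=k^3$ and $\ell_k:=t_{k+1}-t_k$. \emph{Frame} $k\ge0$ consists of the slots $t_k+1,\dots,t_{k+1}$. The frame length is large compared with $\sqrt{t_k}$ and small compared with $t_k$.

\begin{lemma}\label{lem:couple}
Using private randomness, the AP can construct a Brownian motion $B$ with covariance $\Sigma$ such that its path on $[0,t_k]$ is known at the end of slot $t_k$, and $\|W(t_k)-B(t_k)\|=o(\sqrt{t_k})$.
\end{lemma}

\begin{proof}
Let $\xi_k:=(W(t_{k+1})-W(t_k))/\sqrt{\ell_k}$. Convergence in distribution together with second moments implies convergence in the quadratic Wasserstein distance \cite[Thm.~6.9]{villani}. So, for each value of $\omega(t_k)$, the conditional law of $\xi_k$ has a coupling with the Gaussian law $N(0,\Sigma)$ whose mean square distance is at most $\epsilon_k$, where $\epsilon_k\to0$.

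At the end of frame $k$, the AP draws the Gaussian component $G_k$ of this coupling, conditionally on $(\omega(t_k),\xi_k)$. Given $H^{t_k}$, the law of $G_k$ is $N(0,\Sigma)$, so $G_k$ is independent of $H^{t_k}$. The AP sets $B(t_{k+1}):=B(t_k)+\sqrt{\ell_k}\,G_k$ and fills in the interval with an independent Brownian bridge. The result is a Brownian motion.

By (\ref{eq:markov}), the error $\sqrt{\ell_j}(\xi_j-G_j)$ has a bounded conditional mean given $H^{t_j}$. After these conditional means are subtracted, the errors are orthogonal. Hence
\[
\|W(t_k)-B(t_k)\|\le Ck+\Big(\sum_{j<k}\ell_j\epsilon_j\Big)^{1/2}=o(k^{3/2}).\qedhere
\]
\end{proof}

For $u\in K$ with $|u|\le\delta$, let $p_u$ be the rule with mean $\mu+u$ that is closest to $p_0$ in Euclidean distance. For $u\ne0$, (\ref{eq:delta}) provides a rule with mean $\mu+\delta u/|u|$. Mixing it into $p_0$ with weight $|u|/\delta$ gives the mean $\mu+u$. Therefore $|p_u-p_0|\le C|u|$, and
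\begin{equation}\label{eq:lip}
\max_\omega|g_{p_u}(\omega)-g(\omega)|\le C|u|.
\end{equation}

Let $\sigma^2\in\cG(K)$, and let $V$ be a follower from Lemma~\ref{lem:follower}, evaluated on the Brownian motion of Lemma~\ref{lem:couple}. The \emph{follower-tracking policy} keeps a record $R_k$ of the transfers made so far, with $R_0:=0$. At the start of frame $k$, it computes
\begin{equation}\label{eq:policy}
\Delta_k:=V(t_k)-R_k,\qquad u_k:=\frac{\Delta_k}{\max\{\ell_k,\;|\Delta_k|/\delta\}},\qquad R_{k+1}:=R_k+\ell_ku_k.
\end{equation}
During the frame, it follows the rule $p_{u_k}$ by rounding. Each pair $(\omega,z)$ has a counter, reset to zero at the start of the frame. In state $\omega$, the AP adds $p_{u_k}(z|\omega)$ to the counter of each $z\in A(\omega)$, picks a $z$ with the largest counter, and subtracts one from that counter. The counters of each state stay above $-1$ and sum to zero after each slot, so they are bounded.

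\begin{lemma}\label{lem:track}
Almost surely, $u_k\in K$ and $|u_k|\le\delta$ for all $k$, so the policy is well defined. Moreover, $\|R_{k+1}-V(t_k)\|$ and $\|R_k-V(t_k)\|$ are $o(\sqrt{t_k})$, and $\|u_k\|\le C\sqrt{t_k}/\ell_k$.
\end{lemma}

\begin{proof}
The bound $|u_k|\le\delta$ is immediate. Write $\ell_ku_k=\lambda_k\Delta_k$ with $\lambda_k\in(0,1]$. Then
\[
\Delta_{k+1}=(1-\lambda_k)\Delta_k+V(t_{k+1})-V(t_k),\qquad R_{k+1}=(1-\lambda_k)R_k+\lambda_kV(t_k).
\]
The first identity gives $\Delta_k\in K$ by induction. By the second, $R_k$ is a convex combination of $V(t_0),\dots,V(t_k)$. Self-similarity then gives $|\Delta_k|\le2\sqrt{t_k}\,V^*\circ\theta_{t_k}$ for $k\ge1$, which proves the bound on $\|u_k\|$.

The difference $V(t_k)-R_{k+1}=(1-\lambda_k)\Delta_k$ vanishes unless $|\Delta_k|>\delta\ell_k$. Since $V^*\in L^2$ and $\ell_k/\sqrt{t_k}\to\infty$,
\[
\|V(t_k)-R_{k+1}\|\le2\sqrt{t_k}\,\big\|V^*\,\mathbf 1\{2V^*>\delta\ell_k/\sqrt{t_k}\}\big\|=o(\sqrt{t_k}).
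\]
Finally, $\|V(t_k)-V(t_{k-1})\|=\sqrt{t_k}\,\|V(1)-V(t_{k-1}/t_k)\|=o(\sqrt{t_k})$ by $L^2$-continuity. This gives the estimate for $R_k$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:exact}, part 1]
Let $t_k\le T\le t_{k+1}$. Because the counters are bounded,
\[
Y(T)-Y(t_k)=W(T)-W(t_k)+(T-t_k)u_k+\zeta_k(T)+O(1),
\]
where the last term is bounded by a constant and
\[
\zeta_k(T):=\sum_{t=t_k+1}^T\big(g_{p_{u_k}}(\omega(t))-g(\omega(t))-u_k\big).
\]
Given $H^{t_k}$, the summand is a fixed function of the state with mean zero under $\pi$. By (\ref{eq:markov}), (\ref{eq:lip}) and Lemma~\ref{lem:track},
\[
\big|E[\zeta_k(T)|H^{t_k}]\big|\le C,\qquad \|\zeta_k(T)\|^2\le C\ell_k\|u_k\|^2\le Ct_k/\ell_k\le Ck.
\]
We sum over frames, using orthogonality after subtracting conditional means, and obtain
\[
\big\|Y(T)-W(T)-R_k-(T-t_k)u_k\big\|=O(k)=o(\sqrt{t_k}).
\]
The vector $R_k+(T-t_k)u_k$ is a deterministic convex combination of $R_k$ and $R_{k+1}$, so it is within $o(\sqrt{t_k})$ of $V(t_k)$ in $L^2$. Also $\|W(T)-W(t_k)\|\le C\sqrt{\ell_k}=O(k)$. With Lemma~\ref{lem:couple}, we get
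\[
\|Y(T)-B(t_k)-V(t_k)\|=o(\sqrt{t_k})
\]
uniformly over the frame. Now $(B(t_k)+V(t_k))/\sqrt{t_k}$ has the law of $B(1)+V(1)$, and $T/t_k\to1$. So $Y(T)/\sqrt T$ converges to this law together with its second moments, which are at most $\sigma_i^2$.
\end{proof}

The region $\cR$ is unchanged if the AP sees only the set $A(\omega(t))$, which for ON-OFF channels means the indicators $X_i(t)$. Indeed, averaging a rule under $\pi$ over the states with the same set $A(\omega)$ preserves its mean, so we may work only with rules that depend on the observation. In Lemma~\ref{lem:couple}, the law of $\xi_k$ given the observed history is a mixture of the laws considered there, and the same mixture of couplings can be used.

\subsection{An Ergodic Deficit Policy}

Let $M$ have range in $K_0$ and satisfy (\ref{eq:M}). Put $A_0(\omega):=\{z\in A(\omega):z-g(\omega)\in K_0\}$. By (\ref{eq:inK}) and (\ref{eq:face}), every rule with mean in $\mu+K_0$ is supported on the sets $A_0(\omega)$. In particular, these sets are nonempty. Define the \emph{deficit}
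\[
d(t):=(I+M)W(t)-Y(t).
\]
In slot $t$, the policy picks $Z(t)\in A_0(\omega(t))$ to maximize $\langle d(t-1),Z(t)\rangle$. The increments
\begin{equation}\label{eq:rec}
d(t)-d(t-1)=g(\omega(t))-Z(t)+M\big(g(\omega(t))-\mu\big)
\end{equation}
are bounded and lie in $K_0$.

\begin{lemma}\label{lem:deficit}
Under this policy, $\sup_t\|d(t)\|<\infty$.
\end{lemma}

\begin{proof}
Condition on $H^s$, and suppose that $x:=d(s)\ne0$. By (\ref{eq:delta}), there is a rule $p$ with mean $\mu+\delta x/|x|$, and it is supported on the sets $A_0(\omega)$. For $s<t\le s+\ell$, we have $|d(t-1)-x|\le C\ell$. The choice of $Z(t)$ therefore gives $\langle x,Z(t)\rangle\ge\langle x,g_p(\omega(t))\rangle-C\ell$. By (\ref{eq:markov}) and (\ref{eq:rec}),
\[
E\big[\langle x,d(s+\ell)-x\rangle\,\big|\,H^s\big]\le-(\ell\delta-C)|x|+C\ell^2.
\]
Since $|x+y|\le|x|+\langle x,y\rangle/|x|+|y|^2/(2|x|)$, it follows that
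\[
E\big[|d(s+\ell)|-|d(s)|\,\big|\,H^s\big]\le-\ell\delta+C+C\ell^2/|x|.
\]
For a large fixed $\ell$, this is at most $-1$ once $|x|$ exceeds a constant. Hajek's drift theorem \cite{hajek} states that an adapted sequence with a fixed initial value, bounded increments, and conditional drift at most $-1$ above some level has a uniformly bounded exponential moment. We apply it to $|d(j\ell)|$, $j\ge0$. Bounded increments cover the remaining times.
\end{proof}

The lemma shows that this policy achieves $(\mu,\sigma^2)$. It remains to put it in steady state.

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:exact}, part 2]
By Lemma~\ref{lem:deficit}, the laws of the time shifts of the sequence $(\omega(t),Z(t),d(t))$ are tight. Any limit point of their Ces\`aro averages is a stationary law with four properties: $Z(t)\in A(\omega(t))$; the recursion (\ref{eq:rec}) holds; $E|d(t)|^2<\infty$; and
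\begin{equation}\label{eq:causal}
\Pr\big(\omega(t+1)=\cdot\;\big|\;\omega(1),Z(1),\dots,\omega(t),Z(t)\big)=P(\omega(t),\cdot).
\end{equation}
The last property passes to the limit because it is a countable family of linear identities between probabilities of finite patterns of $(\omega,Z)$. By the strong law for bounded martingale differences, the limiting empirical frequencies of the patterns satisfy the same identities almost surely. Hence almost every ergodic component has all four properties. Fix one such component.

By (\ref{eq:causal}), its law of $(\omega,Z)$ is produced by a policy: start the channel from $\pi$, and draw $Z(t)$ from its conditional law given $\omega(1),\dots,\omega(t)$ and $Z(1),\dots,Z(t-1)$. Under this law, $Y(T)=(I+M)W(T)-d(T)+d(0)$. So $Y(T)/\sqrt T$ converges, together with its second moments, to $(I+M)B(1)$. Now (\ref{eq:M}) completes the proof.
\end{proof}

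\section{Evaluation of the Region}\label{sec:eval}

For a subspace $Q$, the set $\cG(Q)$ is given by (\ref{eq:M}), with $M$ ranging over the matrices with range in $Q$. In this section, we reduce the facets of $\Lambda$ to this case, derive the formulas for ON-OFF channels, and then treat faces of any dimension.

\subsection{A Closed Form on Facets}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\rho(x):=x\phi(x)/\Phi(x)$. This function is positive exactly for $x>0$ and tends to zero as $x\to\infty$. Its derivative is $\rho'=(\phi/\Phi)(1-x^2-\rho)$, so $\rho''<0$ at every positive critical point. Hence $\rho$ has a unique maximizer $\alpha$, which is the positive root of
\[
(1-\alpha^2)\Phi(\alpha)=\alpha\phi(\alpha).
\]
This root, $\alpha=0.83992\ldots$, is Shepp's constant \cite{shepp}. We define $\kappa:=\alpha^2=0.7054\ldots$, so that $\max\rho=1-\kappa$.

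\begin{theorem}\label{thm:facet}
If $Q$ is a closed convex cone with $\dim Q_1=\dim Q_0+1$, then, as a Minkowski sum of sets of variance vectors,
\[
\cG(Q)=\kappa\,\cG(Q_0)+(1-\kappa)\,\cG(Q_1).
\]
In particular, this applies to $Q=K$ when $\mu$ is in the relative interior of a facet of $\Lambda$.
\end{theorem}

The proof rests on a one-dimensional monotone follower problem, which we solve by the usual verification argument of singular control.

\begin{lemma}\label{lem:oned}
Let $\beta$ be a standard scalar Brownian motion that is a linear function of $B$. Let $L$ be a nondecreasing, self-similar scalar follower. Then $E[(\beta(1)-L(1))^2]\ge\kappa$. Equality holds for
\begin{equation}\label{eq:reflect}
L(t)=\max_{0\le s\le t}\big(\beta(s)-\alpha\sqrt s\big).
\end{equation}
\end{lemma}

\begin{proof}
Choose $f$ with $f'(x)=2[x-(1-\kappa)\Phi(x)/\phi(x)]$ for $x\le\alpha$ and $f'(x)=0$ for $x>\alpha$. Since $\rho\le1-\kappa$ with equality at $\alpha$, the function $f'$ is continuous and nonpositive. For $x\le\alpha$,
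\[
f''(x)=2\big[\kappa-(1-\kappa)x\Phi(x)/\phi(x)\big].
\]
This vanishes at $\alpha$, and it is bounded because $|x|\Phi(x)\le\phi(x)$ for $x\le0$. So $f$ is $C^2$ with bounded second derivative, and
\begin{equation}\label{eq:hjb}
\tfrac12f''(x)-\tfrac12xf'(x)\ge\kappa-x^2,\qquad\text{with equality for }x\le\alpha.
\end{equation}

Being nondecreasing and $L^2$-continuous, $L$ has a right-continuous nondecreasing modification. Let $\chi(t):=(\beta(t)-L(t))/\sqrt t$. In It\^o's formula for $f(\chi)$, both the continuous part and the jumps of $L$ contribute nonnegative terms, because $f$ is nonincreasing. With (\ref{eq:hjb}), this gives
\[
f(\chi(2))-f(\chi(1))\ge\int_1^2\big(\kappa-\chi(t)^2\big)\frac{dt}t+\int_1^2\frac{f'(\chi(t-))}{\sqrt t}\,d\beta(t).
\]
The law of $\chi(t)$ does not depend on $t$ and has a finite second moment, and $f'$ grows at most linearly. Taking expectations yields $0\ge(\kappa-E[\chi(1)^2])\ln2$.

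The process (\ref{eq:reflect}) is continuous, square integrable and self-similar. It keeps $\chi\le\alpha$, and it increases only when $\chi=\alpha$, where $f'=0$. For this process every inequality above is an equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:facet}]
Both sides are closed, convex, upward closed subsets of the nonnegative orthant. Such a set is determined by the minima of $\sum_iw_i\sigma_i^2$ over it, for weights $w_i>0$. Fix $w$, and give $\R^N$ the inner product $\langle x,y\rangle_w:=\sum_iw_ix_iy_i$. By Lemma~\ref{lem:follower}, the minimum over $\cG(Q)$ is the least value of $E|B(1)+V(1)|_w^2$ over self-similar $Q$-followers. The same holds for $Q_0$ and $Q_1$.

Decompose $\R^N=Q_0\oplus\R\nu\oplus Q_1^\perp$ orthogonally for this inner product, where $\nu$ is the unit vector with $Q=Q_0-\R_+\nu$. The three components of a follower can be chosen separately, and their costs add. For each of the cones $Q_0$, $Q$ and $Q_1$, the component of $B$ in $Q_0$ can be cancelled. The component in $Q_1^\perp$ cannot be changed; let $e$ be its cost.

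Let $b^2:=E\langle B(1),\nu\rangle_w^2$. The component along $\nu$ cannot be changed under $Q_0$, and it can be cancelled under $Q_1$. Under $Q$, it can be reduced by any nondecreasing process, so its least cost is $\kappa b^2$ by Lemma~\ref{lem:oned} (trivially so if $b=0$). The minima for $Q_0$, $Q$ and $Q_1$ are thus $e+b^2$, $e+\kappa b^2$ and $e$. The theorem follows from $e+\kappa b^2=\kappa(e+b^2)+(1-\kappa)e$.
\end{proof}

\subsection{ON-OFF Channels}

Let $\bar v_S^2$ be the temporal variance of $X_{\cN}-X_S$.

\begin{theorem}\label{thm:onoff}
In the ON-OFF model, $\Lambda$ is given by (\ref{eq:oldmean}). Let $\mu\in\Lambda$.
\begin{enumerate}
\item Let $\emptyset=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_J=\cN$ be a maximal chain of tight sets, and let $\gamma_j^2$ be the temporal variance of $X_{S_j}-X_{S_{j-1}}$. Then $(\mu,\sigma^2)\in\Rerg$ if and only if
\[
\sigma[S_j\setminus S_{j-1}]\ge\gamma_j\qquad\text{for }j=1,\dots,J.
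\]
\item If no proper set is tight, then $(\mu,\sigma^2)\in\cR$ if and only if (\ref{eq:oldvar}) holds.
\item If $(\mu,\sigma^2)\in\cR$, then (\ref{eq:facet}) holds, with nonnegative radicands, for every proper tight set $S$. If there is exactly one such set, this condition is also sufficient.
\end{enumerate}
\end{theorem}

\begin{proof}
A rule distributes the mass $\pi(\omega)$ of each state among the clients that are ON in it. The max-flow min-cut theorem therefore identifies $\Lambda$ with (\ref{eq:oldmean}). Hence
\[
K=\{x:\ x[\cN]=0,\ \ x[S]\le0\text{ for all tight }S\}.
\]
For a tight set $S$, the two sides of $g(\omega(t))[S]\le X_S(t)$ have the same stationary mean, so they are equal.

Consider any partition of $\cN$ into blocks $I_j$. We claim that
\begin{equation}\label{eq:blocks}
\cG\big(\{x:x[I_j]=0\text{ for all }j\}\big)=\big\{\sigma^2:\ \sigma[I_j]\ge\|B(1)[I_j]\|\text{ for all }j\big\}.
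\end{equation}
A follower cannot change the block sums, so the condition is necessary by the triangle inequality. For sufficiency, we use the proportional splitting of \cite{guo22}: for $i\in I_j$, take $B_i+V_i=(\sigma_i/\sigma[I_j])\,B[I_j]$, or zero if $\sigma[I_j]=0$. Part 2 is the case of a single block.

Since $X_{S\cup S'}+X_{S\cap S'}\le X_S+X_{S'}$, tight sets are closed under unions and intersections. If a tight set $S$ split a block $I_j:=S_j\setminus S_{j-1}$, then $S_{j-1}\cup(S\cap S_j)$ would extend the maximal chain. So every tight set is a union of these blocks, and $K_0=\{x:x[I_j]=0\text{ for all }j\}$. As $\|B(1)[I_j]\|=\gamma_j$, part 1 follows from (\ref{eq:blocks}) and Theorem~\ref{thm:exact}.

For part 3, let $Q:=\{x:x[\cN]=0,\ x[S]\le0\}$. Then $K\subseteq Q$, with equality if $S$ is the only proper tight set. By Theorem~\ref{thm:facet} and (\ref{eq:blocks}), $\sigma^2\in\cG(Q)$ if and only if there are vectors $y,y'\ge0$ with
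\[
\sigma_i^2=\kappa y_i^2+(1-\kappa)(y_i')^2\ \text{ for all }i,\qquad y[S]\ge v_S,\qquad y[S^c]\ge\bar v_S,\qquad y'[\cN]\ge v_{\cN}.
\]
Given such vectors, the triangle inequality in the plane shows that
\begin{equation}\label{eq:plane}
\sigma[I]^2\ge\kappa\,y[I]^2+(1-\kappa)\,y'[I]^2\qquad\text{for all }I\subseteq\cN.
\end{equation}
Taking $I=S$ and $I=S^c$ gives (\ref{eq:facet}). Conversely, assume (\ref{eq:facet}). On each of $S$ and $S^c$, take $y$ and $y'$ proportional to $\sigma$, with $y[S]=v_S$, $y[S^c]=\bar v_S$, and equality in (\ref{eq:plane}) for these two sets. Then (\ref{eq:facet}) says that $y'[\cN]\ge v_{\cN}$.
\end{proof}

For two clients, this gives all of $\cR$ in closed form: if both proper sets are tight, then $K=K_0$ and the condition of part 1 applies. We next show that, for nondegenerate independent channels, the bound (\ref{eq:oldvar}) is loose at every boundary point.

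\begin{corollary}\label{cor:strict}
In the ON-OFF model, if $(\mu,\sigma^2)\in\cR$ and $S$ is a proper tight set, then
\begin{equation}\label{eq:sum}
\sigma[\cN]^2\ge\kappa\,(v_S+\bar v_S)^2+(1-\kappa)\,v_{\cN}^2.
\end{equation}
If the channels of different clients are independent, then $\bar v_S^2=v_{\cN}^2+(2m_{S^c}-1)v_S^2$. If moreover $v_S>0$ and $m_{S^c}>0$, the right side of (\ref{eq:sum}) is strictly larger than $v_{\cN}^2$.
\end{corollary}

\begin{proof}
Take $I=\cN$ in (\ref{eq:plane}) to get (\ref{eq:sum}). We have $X_{\cN}-X_S=(1-X_S)X_{S^c}$. For independent channels in steady state, the covariance of $X_S(t)$ with $X_{\cN}(s)-X_S(s)$ is therefore $-m_{S^c}\operatorname{Cov}(X_S(t),X_S(s))$. Hence $v_{\cN}^2=v_S^2+\bar v_S^2-2m_{S^c}v_S^2$. This gives the formula for $\bar v_S^2$, and it gives $v_{\cN}<v_S+\bar v_S$ when $m_{S^c}v_S>0$.
\end{proof}

\subsection{Finite Programs for Faces of Any Dimension}

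We now approximate $\cG(K)$ at an arbitrary $\mu\in\Lambda$ in the general model. Fix $\epsilon\in(0,1]$. Let $b_i:=\sqrt{\Sigma_{ii}}$, $n:=\lceil4/\epsilon^2\rceil$, $\tau_{-1}:=0$, and $\tau_k:=(1+\epsilon)^k$ for $0\le k\le n$. Let $G_k:=(B(\tau_k)-B(\tau_{k-1}))/\sqrt{\tau_k-\tau_{k-1}}$. Let $\hat G_k$ be the conditional mean of $G_k$ given its cell in a finite partition of $\R^N$, chosen so fine that $\|G_{k,i}-\hat G_{k,i}\|^2\le\epsilon b_i^2$ for all $i$. Put $\hat B_k:=\sum_{j=0}^k\sqrt{\tau_j-\tau_{j-1}}\,\hat G_j$.

The program $\mathcal P_\epsilon(\sigma)$ asks for vectors $V_k$ that are functions of $(\hat G_0,\dots,\hat G_k)$, with $V_{-1}:=0$, such that
\[
V_k-V_{k-1}\in K,\qquad \|\hat B_{k,i}+V_{k,i}\|\le\sigma_i\sqrt{\tau_k}\qquad\text{for }0\le k\le n\text{ and all }i.
\]
This is a second-order cone feasibility problem with finitely many variables. Its size is exponential in $n$, and we make no claim of efficiency.

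\begin{theorem}\label{thm:program}
If $\sigma^2\in\cG(K)$, then $\mathcal P_\epsilon(\sigma)$ is feasible. If $\mathcal P_\epsilon(\sigma)$ is feasible, then $\tilde\sigma^2\in\cG(K)$, where
\[
\tilde\sigma_i:=\sqrt{\sigma_i^2+2\epsilon b_i^2}+\epsilon(\sigma_i+b_i).
\]
Consequently, $(\mu,\sigma^2)\in\cR$ if and only if $\mathcal P_\epsilon(\sigma)$ is feasible for every $\epsilon\in(0,1]$.
\end{theorem}

\begin{proof}
Given a follower attaining $\sigma^2$, take $V_k:=E[V(\tau_k)\,|\,\hat G_0,\dots,\hat G_n]$. By independence of increments, it depends only on $\hat G_0,\dots,\hat G_k$. The constraints follow from the convexity of $K$ and Jensen's inequality.

Conversely, let $(V_k)$ be feasible, and write $\tau:=\tau_n$. Define a $K$-follower by $V(a):=0$ for $a<1$, $V(a):=V_k$ for $\tau_k\le a<\tau_{k+1}$ with $0\le k<n$, and $V(a):=V_n$ for $a\ge\tau$. For $\tau_k\le a<\tau_{k+1}$, the error $B_i(a)-\hat B_{k,i}$ has conditional mean zero given $\hat G_0,\dots,\hat G_k$. Its variance is at most $b_i^2(\epsilon\tau_k+a-\tau_k)\le2\epsilon b_i^2a$. Hence
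\[
\|B_i(1)+(\Gamma_aV)_i(1)\|\le\sqrt{\sigma_i^2+2\epsilon b_i^2}\qquad\text{for }1\le a<\tau.
\]
For $a\ge\tau$, we have $\|(\Gamma_aV)_i(1)\|=\|V_{n,i}\|/\sqrt a\le(\sigma_i+b_i)\sqrt{\tau/a}$. Now average over all scales:
\[
\bar V:=\frac1{\ln\tau}\int_0^\infty\Gamma_aV\,\frac{da}a.
\]
At each time $t>0$, $(\Gamma_aV)(t)$ vanishes for $a<1/t$, is piecewise $L^2$-continuous in $a$, and has norm $O(a^{-1/2})$. So the integral converges in $L^2$ and defines a $K$-follower. It is self-similar because $da/a$ is scale invariant. Since $\int_1^\tau da/a=\ln\tau$,
\[
\|B_i(1)+\bar V_i(1)\|\le\sqrt{\sigma_i^2+2\epsilon b_i^2}+\frac{2(\sigma_i+b_i)}{\ln\tau}.
\]
As $\ln\tau\ge n\epsilon/2\ge2/\epsilon$, the follower $\bar V$ attains $\tilde\sigma^2$. The last assertion follows from Theorem~\ref{thm:exact} and the closedness of $\cG(K)$.
\end{proof}

\subsection{A Numerical Example}

Consider two clients whose channels are ON with probability $q\in(0,1)$, independently across clients and slots. At $\mu=(q,\,q(1-q))$, the only proper tight set is $S=\{1\}$, and
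\[
v_S^2=q(1-q),\qquad \bar v_S^2=q(1-q)\big(1-q(1-q)\big),\qquad v_{\cN}^2=(1-q)^2\big(1-(1-q)^2\big).
\]
Theorems~\ref{thm:facet} and~\ref{thm:onoff} give the following least values of $\sigma_1^2+\sigma_2^2$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
 & Formula & $q=0.5$ & $q=0.9$\\\hline
Outer bound of \cite{guo22,guo24} & $v_{\cN}^2/2$ & $0.094$ & $0.005$\\
All policies (exact) & $\kappa(v_S^2+\bar v_S^2)+(1-\kappa)v_{\cN}^2/2$ & $0.336$ & $0.123$\\
Ergodic policies (exact) & $v_S^2+\bar v_S^2$ & $0.438$ & $0.172$
\end{tabular}
\end{center}

The ratio of the second row to the first tends to infinity as $q\to1$. The first row is achieved at every interior mean vector, so $\cR$ is not closed, and Corollary~\ref{cor:settle} applies to every target whose total lies between these two rows. The gap between the last two rows shows that ergodic policies are strictly suboptimal here.

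\section{Related Works}\label{sec:related}

The closest work is that of Guo et al. \cite{guo22,guo24}. They introduced the second-order capacity region, proved the bounds recalled in Section~\ref{sec:model}, and proposed the variance-weighted-deficit policy. Part 2 of Theorem~\ref{thm:onoff} is their result, apart from allowing $\sigma_i=0$. Our ergodic policy adapts their use of deficits and the max-weight principle \cite{tassiulas,stolyar}. Wang and Hou carried the second-order approach to unreliable transmissions \cite{wang25} and to heterogeneous multichannel systems \cite{wang26}. Their inner bounds also require strict inequalities on the means. In their models the outcome of a transmission is unknown when it is scheduled, and our theorems do not cover that case.

Replacing a scheduling problem by a Brownian control problem, and translating the solution back through periodic reviews, goes back to Harrison \cite{harrison88,harrison98}. Our channel model is that of the generalized switch \cite{stolyar}. That literature studies queueing costs along a sequence of systems approaching capacity, whereas we fix one system on the boundary and let time provide the scaling. Blockwise Gaussian coupling is a standard device \cite{berkes}. So is taking a weak limit of controls and projecting it onto the Brownian filtration; see \cite{jo} for a recent use in online discrepancy. A different singular behavior of output variance at critical load, in uncontrolled queues, is the BRAVO effect of Nazarathy and Weiss \cite{nazarathy}.

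Monotone follower problems were studied by Bene\v{s}, Shepp and Witsenhausen \cite{benes}, and their link with optimal stopping by Karatzas and Shreve \cite{karatzas}. After a logarithmic change of time, Lemma~\ref{lem:oned} is an ergodic singular control problem for a scalar diffusion, of the kind treated in \cite{jack,alvarez}, and we claim no novelty for its method. The constant $\alpha$ comes from Shepp's work on optimal stopping \cite{shepp}. To our knowledge, the second-order capacity region had not been determined on the boundary, nor connected with these problems.

\section{Conclusion}\label{sec:conclusion}

We determined the second-order capacity region at every mean vector, for observed finite irreducible Markov channels with finitely many rate vectors per state. Ergodic policies can use only reversible transfers of service, and their region is described by quadratic constraints. General policies can also use irreversible transfers, and their region is that of a Brownian tracking problem. On the relative interior of a facet, it is a mixture of the ergodic region and the region with unconstrained transfers, with weight $\kappa=0.7054\ldots$ on the former. On lower-dimensional faces, it is approximated to any accuracy by finite convex programs. Whether it has a closed form or an efficient algorithm there remains open.

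\end{document}
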